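# Predicting nearly as well as the best pruning, leaf by leaf

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Schapire showed how to predict nearly as well as any pruning of a decision tree, in time per trial linear in the length of one path. Against a pruning with $N$ nodes and loss $L$, their excess loss is of order $\sqrt{NL}+N$ when their parameter is tuned for that pruning. This charges every node for the loss of the whole tree, even if only a few leaves ever err.

We give an algorithm with the same running time and no parameter. Against every pruning at once, its excess loss is
$$O\Big(\sum_j\sqrt{L_{(j)}\ln(eN/j)}+N\Big),$$
where $L_{(1)}\ge L_{(2)}\ge\cdots$ are the losses at the leaves of the pruning. The bound is always $O(\sqrt{NL}+N)$, can be as small as $O(\sqrt{L\ln N}+N)$, and involves neither the number of trials nor the size of the unpruned tree. We prove that it is optimal up to a constant factor for every list of leaf losses. We also exhibit sequences of $T$ trials on which the new algorithm has excess loss $O(\sqrt{T\ln\ln T})$, while the original has excess loss $\Omega(T^{3/4})$ however its parameter is set.

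## 1. Introduction

The errors of a decision tree are seldom spread evenly. A good pruning may have many leaves that classify almost perfectly and a few that collect the noisy examples. A learner ought to commit quickly in the clean regions and slowly in the noisy ones. The difficulty is that the regions are the leaves of a pruning that is identified only in hindsight.

We study this problem in the on-line model of Helmbold and Schapire [11]. Their algorithm combines the expert algorithm of Cesa-Bianchi et al. [5] with a recursion of Buntine [4] and of Willems, Shtarkov and Tjalkens [23]. Their main theorem bounds its loss, for every pruning $\mathcal P$, by
$$\frac{L_{\mathcal P}\ln(1/\beta)+|\mathcal P|\ln 2}{2\ln(2/(1+\beta))}. \tag{1}$$
Here $L_{\mathcal P}$ is the loss of the pruning, $|\mathcal P|$ is its size, and $\beta$ is fixed in advance. With the best $\beta$ for $\mathcal P$, the *regret* (the loss in excess of $L_{\mathcal P}$) allowed by (1) is of order $\sqrt{|\mathcal P|L_{\mathcal P}}+|\mathcal P|$.

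Later work offers three kinds of guarantee. The first removes the tuning. Parameter-free expert algorithms, such as those of Koolen and van Erven [12] and Orabona and Pál [19], can be run with one expert per pruning; see also the recent work of Freund et al. [8]. The resulting bounds still multiply the complexity of the whole pruning by a measure of time, loss or variance for the whole sequence.

The second kind treats each node as a "specialist," following Freund, Schapire, Singer and Warmuth [9]. The work closest to ours is Luo and Schapire's AdaNormalHedge [15], which is parameter-free and touches only one path per trial. Suppose that $\mathcal P$ has $m$ leaves, that leaf $u$ has loss $L_u$, and that $M$ nodes of the unpruned tree are visited. Apart from additive terms and iterated logarithms, their analysis gives regret $\sqrt{mL_{\mathcal P}\ln(M/m)}$. Applied to one leaf at a time, it gives $\sum_u\sqrt{L_u\ln M}$. The latter bound is local, but it pays for the unpruned tree. In a binary tree, a prior that decays with depth replaces $\ln M$ by the depth of $u$. Kuzborskij and Cesa-Bianchi [13] and Liautaud, Gaillard and Wintenberger [14] use specialists in this way for locally adaptive regression.

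The third kind places a separate aggregating algorithm at each node, as do Takimoto, Maruoka and Vovk [22] and Mattern [18]. The regrets of these algorithms are added, so that a noisy leaf is paid for again at each of its ancestors.

Our bound is local and depends on the pruning alone. On binary trees it is never more than a constant times any of the loss bounds displayed above, and it can be far smaller than all of them. For instance, suppose that a pruning with $N$ nodes suffers its entire loss $L$ at one leaf of depth about $N/2$, and that $M=2^{\Omega(N)}$. Those bounds are then of order at least $\sqrt{NL}$, whereas ours is of order $\sqrt{L\ln N}+N$. Our constants are considerably larger than those in (1); the improvement is in order of growth.

Several ingredients are borrowed. We use the Prod update of Cesa-Bianchi, Mansour and Stoltz [6], applied to instantaneous regrets as in Gaillard, Stoltz and van Erven [10]. Learning rates are set from the learner's own loss, as in Auer, Cesa-Bianchi and Gentile [1]. When a rate decreases we mix in some of the prior, following Orseau, Lattimore and Legg [20]. Rates that are ordered along a hierarchy appear in nested logit models and in the nested exponential weights of Martin et al. [17]. In batch learning, bounds that exploit the unevenness of a tree were given by Mansour and McAllester [16] and by Scott and Nowak [21], and weights of the form $\sqrt{\ln(eN/j)}$ are familiar from the Slope estimator [2]. The main new ingredient is a rule for each node's rate and prior, based on how many of its ancestors have seen about the same loss as it has.

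In summary, we determine up to a constant factor the best regret bound that can be stated in terms of the size and leaf losses of a pruning, and we attain it with the efficiency of the original algorithm. We also obtain matching bounds when each node holds several prediction rules.

## 2. Preliminaries

A *template tree* $\mathcal T$ is a rooted tree, possibly infinite, whose nodes may have any number of children. Each instance $x$ determines a finite path from the root to a leaf, and we identify $x$ with that leaf. We write $v\sqsubseteq u$ if $v$ is $u$ or an ancestor of $u$, and $|u|$ for the depth of $u$. A *pruning* $\mathcal P$ is obtained by turning some internal nodes into leaves and discarding their descendants. The size $|\mathcal P|$ in (1) counts the nodes of $\mathcal P$ that are not leaves of $\mathcal T$.

On trial $t=1,\dots,T$ an instance $x^t$ arrives and *visits* the nodes $v\sqsubseteq x^t$. The *mini-expert* at each visited node makes a prediction $\mathrm{pred}^t(v)\in[0,1]$. The master algorithm predicts $\hat y^t\in[0,1]$ and then sees the outcome $y^t\in\{0,1\}$. The losses of the master and of the mini-experts are
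$$a^t=|\hat y^t-y^t|,\qquad \ell_v^t=|\mathrm{pred}^t(v)-y^t|.$$
A pruning predicts with the mini-expert at its visited leaf. We assume nothing about how instances, mini-expert predictions or outcomes are generated.

For each node $v$, put
$$L_v=\sum_{t:\,v\sqsubseteq x^t}\ell_v^t,\qquad A_v^t=\sum_{t'<t:\,v\sqsubseteq x^{t'}}a^{t'},\qquad A_v=A_v^{T+1}.$$
Thus $A_v^t$ is the loss of the *master* in the region of $v$ before trial $t$.

Nodes that are never visited play no role. We write $\mathrm{leaves}(\mathcal P)$ for the set of visited leaves of $\mathcal P$, and $N$ for the number of its visited nodes. For every node $v$ of $\mathcal P$,
$$A_v^t=\sum_{u\in\mathrm{leaves}(\mathcal P):\,v\sqsubseteq u}A_u^t. \tag{2}$$
The total losses of the master and the pruning are $L_A=\sum_uA_u$ and $L_{\mathcal P}=\sum_uL_u$, with $u$ ranging over $\mathrm{leaves}(\mathcal P)$. Writing $z_+=\max\{z,0\}$, we will bound
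$$E_{\mathcal P}=\sum_{u\in\mathrm{leaves}(\mathcal P)}(A_u-L_u)_+\;\ge\;L_A-L_{\mathcal P}.$$
This is stronger than bounding the regret, since doing well at one leaf cannot make up for doing badly at another.

Let $B$ be a list of at most $N$ nonnegative numbers, and let $B_{(1)}\ge B_{(2)}\ge\cdots$ be its entries in sorted order. Define
$$\Psi_N(B)=\sum_j\sqrt{B_{(j)}\,\big(3+\ln(N/j)\big)}.$$
This quantity does not decrease when we increase an entry, add an entry, or increase $N$. Since $\sum_{j\le N}\ln(N/j)=\ln(N^N/N!)\le N$, the Cauchy–Schwarz inequality gives
$$\Psi_N(B)\le 2\sqrt{N\sum\nolimits_jB_{(j)}}. \tag{3}$$

In measuring running time, we charge one step for each mini-expert prediction, arithmetic operation, square root, logarithm or exponential.

## 3. A master algorithm with local learning rates

Each node keeps a probability distribution over three options. To *stop* is to use the node's mini-expert. To *pass* is to leave the decision to the next node on the path. To *abstain* is to accept whatever the master finally predicts, in the manner of a sleeping specialist [9].

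A node has to compete mainly with those ancestors that see roughly the same data. When $A_v^t>0$, we measure their number, and set the node's learning rate, by
$$\kappa_v^t=\sum_{w\sqsubseteq v}\Big(\frac{A_v^t}{A_w^t}\Big)^2,\qquad \eta_v^t=\min\Big\{1,\sqrt{\frac{2+\ln\kappa_v^t}{A_v^t}}\Big\}. \tag{4}$$
When $A_v^t=0$ we put $\eta_v^t=1$. Note that $1\le\kappa_v^t\le |v|+1$. The node's prior over (stop, abstain, pass) is
$$\pi_v^t=\Big(\frac{\varepsilon_v^t}3,\ \frac{\varepsilon_v^t}3,\ 1-\frac{2\varepsilon_v^t}3\Big),\qquad \varepsilon_v^t=\exp\big(-2(\eta_v^t)^2A_v^t\big). \tag{5}$$
We will use repeatedly that
$$\eta_v^t<1\quad\text{implies}\quad(\eta_v^t)^2A_v^t=2+\ln\kappa_v^t\ge2\quad\text{and}\quad\varepsilon_v^t=e^{-4}(\kappa_v^t)^{-2}. \tag{6}$$

These quantities are defined for all nodes and all $t\le T+1$, but the algorithm needs them only on the current path. At the root $\kappa=1$, and if $v$ has parent $w$ then $\kappa_v^t=1+(A_v^t/A_w^t)^2\kappa_w^t$. One downward sweep therefore computes them all. Figure 1 gives the algorithm. It stores five numbers for each visited node and takes constant time for each node on the path.

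---

**Initialize** each node $v$, when it is first visited, with $A_v=0$, $\tau_v=0$ and $w_v=(\frac13,\frac13,\frac13)$.

**Do for** $t=1,2,\dots$, with $v_0,\dots,v_d$ the path of $x^t$:

*Prediction*

1. For $i=0,\dots,d$, compute $\eta_i=\eta_{v_i}^t$ and $\pi_i=\pi_{v_i}^t$ from (4) and (5). Set
$$w_{v_i}\leftarrow\tau_{v_i}\eta_i\,w_{v_i}+(1-\tau_{v_i}\eta_i)\,\pi_i,\qquad\text{and then}\qquad\tau_{v_i}\leftarrow1/\eta_i.$$
2. Let $c_i=(1-e^{-\eta_i})/\eta_i$ and $\omega_i=c_i\,w_{v_i}(\mathrm{stop})\prod_{k<i}w_{v_k}(\mathrm{pass})$.
3. Predict $\hat y^t=\sum_i\omega_i\,\mathrm{pred}^t(v_i)\big/\sum_i\omega_i$.

*Update*

4. Let $z_{d+1}=0$. For $i=d,\dots,0$, define the gains of the three options and their mean:
$$g_i=\big(c_i(a^t-\ell_{v_i}^t),\ 0,\ z_{i+1}\big),\qquad z_i=\sum_o w_{v_i}(o)\,g_i(o).$$
5. For each $i$, add $a^t$ to $A_{v_i}$, and for each option $o$ set
$$w_{v_i}(o)\leftarrow w_{v_i}(o)\,\frac{1+\eta_ig_i(o)}{1+\eta_iz_i}.$$

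*Figure 1.* The master algorithm.

---

The rates in (4) are monotone in two directions.

**Lemma 1.** *For all $v$ and $t$, we have $\eta_v^{t+1}\le\eta_v^t$. If $v\sqsubseteq u$, then $\eta_v^t\le\eta_u^t$.*

**Proof:** Suppose that $A=qA'>0$ with $q\ge1$, and that $\kappa\le q^2\kappa'$ with $\kappa,\kappa'\ge1$. Then
$$2+\ln\kappa\le2+\ln\kappa'+2(q-1)\le q(2+\ln\kappa'),$$
so $(2+\ln\kappa)/A\le(2+\ln\kappa')/A'$.

Now $\kappa_v^t=(A_v^t)^2\rho_v^t$, where $\rho_v^t=\sum_{w\sqsubseteq v}(A_w^t)^{-2}$. Moving to an earlier time or to a descendant does not increase $A$ and does not decrease $\rho$. If the new value $A'$ is positive, the preceding calculation applies. If it is zero, the new rate is 1. □

It follows that step 1 takes a convex combination. Since $0<c_i<1$, all gains and their means lie in $(-1,1)$. So step 5 also keeps each $w_v$ a strictly positive probability vector.

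Unrolling step 4 gives $z_0=\sum_i\omega_i(a^t-\ell_{v_i}^t)$. For a fixed outcome the loss is an affine function of the prediction, so step 3 ensures that
$$z_0=0. \tag{7}$$

## 4. Bounding the loss

We first show that $E_{\mathcal P}$ is controlled by the quantities
$$S_u=\sum_{t:\,u\sqsubseteq x^t}\eta_u^ta^t$$
at the leaves of $\mathcal P$, plus a constant for each node. We then bound the sum of these quantities.

Let $f_\eta(z)=\eta^{-1}\ln(1+\eta z)$. In the notation of Figure 1, define the *advantage* of option $o$ at the visited node $v_i$ as
$$\Delta_{v_i}^t(o)=f_{\eta_i}(g_i(o))-f_{\eta_i}(z_i).$$
Because the rates increase down the tree, advantages can be added along a path with no error at the intermediate nodes.

**Lemma 2.** *Let $u=v_i$ be visited on trial $t$. Then*
$$\sum_{k<i}\Delta_{v_k}^t(\mathrm{pass})+\Delta_u^t(o)\ \ge\ \begin{cases}a^t-\ell_u^t-\eta_u^ta^t&\text{if }o=\mathrm{stop},\\ 0&\text{if }o=\mathrm{abstain}.\end{cases}$$

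**Proof:** The left side equals
$$f_{\eta_i}(g_i(o))-f_{\eta_0}(z_0)+\sum_{k<i}\big(f_{\eta_k}(z_{k+1})-f_{\eta_{k+1}}(z_{k+1})\big).$$
The function $\eta\mapsto\ln(1+\eta z)$ is concave and vanishes at 0, so $f_\eta(z)$ is nonincreasing in $\eta$. By Lemma 1 and (7), the left side is therefore at least $f_{\eta_i}(g_i(o))$. This is 0 for abstaining.

For stopping, put $\eta=\eta_i$ and $r=a^t-\ell_u^t\in[-1,1]$. Then $f_\eta(g_i(o))=h(r)/\eta$, where $h(r)=\ln(1+(1-e^{-\eta})r)$. The function $h$ is concave, with
$$h(-1)=-\eta,\qquad h(0)=0,\qquad h(1)=\ln(2-e^{-\eta})\ge\eta-\eta^2.$$
The last inequality holds because $\ln(2-e^{-\eta})$ has value 0 and slope 1 at $\eta=0$, and has second derivative $-2e^\eta/(2e^\eta-1)^2\ge-2$. Concavity now gives $h(r)\ge\eta r-\eta^2r_+$, and $r_+\le a^t$. □

Next we bound the total advantage of a fixed option at a fixed node. Let $b_v^t=\eta_v^t\varepsilon_v^t$ if $\eta_v^t<1$, and $b_v^t=0$ otherwise.

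**Lemma 3.** *For every visited node $v$, with sums taken over the trials that visit $v$:*

1. *if $o$ is stop or abstain, then $\sum_t\Delta_v^t(o)\le\ln3+2S_v$;*
2. $\sum_t\Delta_v^t(\mathrm{pass})\le(\ln3)\big(1+\tfrac12A_vb_v^{T+1}+2\sum_ta^tb_v^t\big)$.

**Proof:** Number the visits to $v$ by $k=1,\dots,K$. In this proof a subscript $k$ denotes the value at $v$ on its $k$th visit, and $K+1$ denotes the value at time $T+1$. Thus $A_1=0$ and $A_{k+1}=A_k+a_k$. Put $\tau_k=1/\eta_k$ and $\tau_0=0$.

Let $w_k$ and $w'_k$ be the weight of $o$ after steps 1 and 5, respectively, and let $w'_0=1/3$. By the concavity of the logarithm and the definition of advantage,
$$\tau_k\ln w_k\ge\tau_{k-1}\ln w'_{k-1}+(\tau_k-\tau_{k-1})\ln\pi_k(o),\qquad\tau_k\ln w'_k=\tau_k\ln w_k+\Delta_k(o).$$
Summing over $k$ and using $w'_K\le1$ gives
$$\sum_{k\le K}\Delta_k(o)\le\sum_{k\le K}(\tau_k-\tau_{k-1})\ln\frac1{\pi_k(o)}. \tag{8}$$

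In case 1 we have $\ln(1/\pi_k(o))=\ln3+2\eta_k^2A_k$. For $k\ge2$,
$$(\tau_k-\tau_{k-1})\eta_k^2\le(\tau_k-\tau_{k-1})\eta_k\eta_{k-1}=\eta_{k-1}-\eta_k.$$
Moreover,
$$\sum_{k=2}^KA_k(\eta_{k-1}-\eta_k)=\sum_{k<K}a_k(\eta_k-\eta_K)\le S_v-\eta_KA_K.$$
So (8) is at most $2S_v+\tau_K\ln3-2\eta_KA_K$. If $\eta_K=1$, the last two terms sum to at most $\ln3$. Otherwise $\eta_KA_K\ge2\tau_K$ by (6), and their sum is negative.

In case 2, convexity gives $-\ln(1-2\varepsilon/3)\le\varepsilon\ln3$ for $\varepsilon\in[0,1]$. It therefore suffices to bound $\sum_{k\le K+1}(\tau_k-\tau_{k-1})\varepsilon_k$, where we have included one extra nonnegative term. Let $\Phi(A,\tau)=\tau e^{-2A/\tau^2}$, with $\Phi(A,0)=0$. Since $\tau_{k-1}\le\tau_k$,
$$(\tau_k-\tau_{k-1})\varepsilon_k\le\Phi(A_k,\tau_k)-\Phi(A_k,\tau_{k-1}).$$
After regrouping, the sum is at most
$$\Phi(A_{K+1},\tau_{K+1})+\sum_{k\le K}\big(\Phi(A_k,\tau_k)-\Phi(A_{k+1},\tau_k)\big).$$
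Regard the first term as having index $K+1$. The indices with $\eta_k=1$ form an initial segment, and their terms telescope to at most $\Phi(0,1)=1$. A term with $k\le K$ and $\eta_k<1$ equals
$$\tau_k\varepsilon_k\big(1-e^{-2a_k\eta_k^2}\big)\le2a_kb_k.$$
Finally, if $\eta_{K+1}<1$, then (6) gives $\Phi(A_{K+1},\tau_{K+1})=\tau_{K+1}\varepsilon_{K+1}\le\frac12A_{K+1}b_{K+1}$. □

The prior (5) makes passing so cheap that the cost of an entire path can be charged to its last node.

**Lemma 4.** *For every node $u$ and every $t\le T+1$, we have $\sum_{v\sqsubseteq u}b_v^t\le0.57\,\eta_u^t$.*

**Proof:** We omit the superscript $t$. Only nodes with $\eta_v<1$ contribute. If there are any, let $v^*$ be the deepest. By (6) and the inequality $2+\ln\kappa\le2\kappa$, each contributing node satisfies
$$b_v\le e^{-4}\kappa_v^{-3/2}\sqrt{2/A_v}.$$
For $j\ge0$, let group $j$ consist of the contributing nodes with $2^j\le A_v/A_{v^*}<2^{j+1}$. A node with $k$ proper ancestors in its own group has $\kappa_v\ge1+k/4$. The sum of $\kappa_v^{-3/2}$ over one group is thus at most
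$$1+\int_0^\infty(1+s/4)^{-3/2}\,ds=9.$$
Consequently
$$\sum_{v\sqsubseteq u}b_v\le9e^{-4}\sum_{j\ge0}2^{-j/2}\sqrt{2/A_{v^*}}\le9(2+\sqrt2)e^{-4}\,\eta_{v^*}.$$
The constant is less than $0.57$, and $\eta_{v^*}\le\eta_u$ by Lemma 1. □

Now fix a pruning $\mathcal P$, and let $S=\sum_{u\in\mathrm{leaves}(\mathcal P)}S_u$. Assign the option pass to its internal nodes. Assign stop to the leaves with $A_u>L_u$, and abstain to the other leaves. Applying Lemma 2 on every trial, at the visited leaf of $\mathcal P$, shows that the assigned options have total advantage at least $E_{\mathcal P}-S$.

Lemma 3 bounds the same total from above. Let $v$ range over the internal nodes of $\mathcal P$ and $u$ over its leaves. By Lemma 4,
$$\sum_v\sum_{t:\,v\sqsubseteq x^t}a^tb_v^t=\sum_u\sum_{t:\,u\sqsubseteq x^t}a^t\sum_{v\sqsubseteq u}b_v^t\le0.57\,S.$$
By (2) and Lemmas 4 and 1,
$$\sum_vA_vb_v^{T+1}=\sum_uA_u\sum_{v\sqsubseteq u}b_v^{T+1}\le0.57\sum_uA_u\eta_u^{T+1}\le0.57\,S.$$
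Hence $E_{\mathcal P}-S\le N\ln3+2S+(2.5)(0.57)(\ln3)S$, which implies
$$E_{\mathcal P}\le4.6\,S+1.1\,N. \tag{9}$$

It remains to bound $S$. A single leaf may have a large value of $\kappa$, but few leaves can. The complication is that different leaves accumulate loss at different times. We therefore compare the leaves at the moments when they reach the same loss. This is the step that needs the squares in (4).

**Lemma 5.** *For every $U\subseteq\mathrm{leaves}(\mathcal P)$,*
$$\sum_{u\in U}S_u\le2|U|+2\min\Big\{\Psi_N\big((A_u)_{u\in U}\big),\ \sum_{u\in U}\sqrt{A_u\big(2+\ln(1+|u|)\big)}\Big\}.$$

**Proof:** For $0<s\le A_u$, let $\theta_u(s)$ be the first $t$ with $A_u^t\ge s$, and write $\kappa_u(s)$ for $\kappa_u^{\theta_u(s)}$. The rate at $u$ decreases by at most 1 in total, and $a^t\le1$. Therefore
$$S_u\le1+\sum_{t:\,u\sqsubseteq x^t}a^t\eta_u^{t+1}=1+\int_0^{A_u}\eta_u^{\theta_u(s)}\,ds\le1+\int_0^{A_u}\min\Big\{1,\sqrt{\frac{2+\ln\kappa_u(s)}s}\Big\}\,ds. \tag{10}$$
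The second bound of the lemma follows from $\kappa_u(s)\le1+|u|$.

For the first bound, fix $s\ge1$ and let $U_s=\{u\in U:A_u\ge s\}$. Consider a visited node $w$ of $\mathcal P$, and list the leaves $u\in U_s$ with $w\sqsubseteq u$ in increasing order of $\theta_u(s)$. Let $u$ be the $i$th of them, and let $t=\theta_u(s)$. Then $A_u^t<s+1\le2s$, while (2) gives $A_w^t\ge A_u^t+(i-1)s$. Thus $A_u^t/A_w^t\le2/(i+1)$. The total contribution of $w$ to $\sum_{u\in U_s}\kappa_u(s)$ is therefore at most
$$\sum_{i\ge1}\frac4{(i+1)^2}<2.58<e.$$
Summing over $w$ yields $\sum_{u\in U_s}\kappa_u(s)\le eN$.

The function $\sqrt{2+\ln\kappa}$ is increasing and concave on $[1,\infty)$. For nonempty $U_s$, Jensen's inequality gives
$$\sum_{u\in U_s}\sqrt{2+\ln\kappa_u(s)}\le|U_s|\sqrt{3+\ln(N/|U_s|)}\le\sum_{j\le|U_s|}\sqrt{3+\ln(N/j)}.$$
Now sum (10) over $U$. The range $s<1$ contributes at most $|U|$ to the integrals. Also, $j\le|U_s|$ exactly when $s\le A_{(j)}$, the $j$th largest of the $A_u$ with $u\in U$. So the range $s\ge1$ contributes at most
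$$\sum_j\sqrt{3+\ln(N/j)}\int_0^{A_{(j)}}\frac{ds}{\sqrt s}=2\Psi_N\big((A_u)_{u\in U}\big).\qquad\square$$

Replacing the master's losses by those of the pruning gives our main result.

**Theorem 1.** *Let $\mathcal T$ be any template tree, and consider any sequence of instances, mini-expert predictions and outcomes. For a pruning $\mathcal P$ with $N$ visited nodes and leaf losses $L_{(1)}\ge L_{(2)}\ge\cdots$, let*
$$\Gamma_{\mathcal P}=\min\Big\{\sum_j\sqrt{L_{(j)}\big(3+\ln(N/j)\big)},\ \sum_{u\in\mathrm{leaves}(\mathcal P)}\sqrt{L_u\big(2+\ln(1+|u|)\big)}\Big\}.$$
*Then the algorithm of Figure 1 satisfies*
$$L_A-L_{\mathcal P}\ \le\ \sum_{u\in\mathrm{leaves}(\mathcal P)}(A_u-L_u)_+\ \le\ 27\,\Gamma_{\mathcal P}+700\,N$$
*for every $\mathcal P$ simultaneously. It takes time $O(1+|x^t|)$ on trial $t$ and uses constant space per visited node.*

**Proof:** Write $E=E_{\mathcal P}$, and let $U$ be the set of leaves with $A_u>2L_u$. For these leaves $A_u\le2(A_u-L_u)$, so $\sum_{u\in U}A_u\le2E$. Lemma 5 and (3) give
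$$\sum_{u\in U}S_u\le2|U|+4\sqrt{2NE}.$$
On the set $U'$ of remaining leaves we have $A_u\le2L_u$, so Lemma 5 gives
$$\sum_{u\in U'}S_u\le2|U'|+2\sqrt2\,\Gamma_{\mathcal P}.$$
Substituting into (9),
$$E\le13.1\,\Gamma_{\mathcal P}+10.3\,N+26.03\sqrt{NE}\le13.1\,\Gamma_{\mathcal P}+10.3\,N+339\,N+E/2.$$
The bound follows. The time and space were established in Section 3. □

In particular, one run attains the order of (1) with $\beta$ tuned separately for every pruning. This holds for any branching factor, even though $|\mathcal P|$ does not count leaves of $\mathcal T$. To see this, merge all template leaves with a common parent into a single leaf, whose mini-expert copies the original leaf that the instance reaches. No pruning's predictions change, and afterwards $N\le2|\mathcal P|$, provided $\mathcal T$ has more than one node. On the merged tree, Theorem 1 and (3) give
$$L_A\le L_{\mathcal P}+77\sqrt{|\mathcal P|L_{\mathcal P}}+1400\,|\mathcal P|.$$

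## 5. Lower bounds

Consider the prunings of a binary tree that have at most $m$ leaves and whose $j$th largest leaf loss is at most $B_j$ for each $j$. Theorem 1 bounds the regret against all of them by $O(\Psi_{2m-1}(B)+m)$. We now show that this order cannot be improved for any list $B$, even by an algorithm designed for that list. The proof places copies of a standard block construction [3] on paths of suitably chosen lengths.

**Theorem 2.** *Let $m\ge2$, let $B_1\ge\cdots\ge B_m\ge0$, and let $\mathcal T$ be the complete binary tree of depth $m$. For every master algorithm there are a sequence of trials and a pruning $\mathcal P$ with at most $m$ leaves such that $L_{(j)}\le B_j$ for all $j$ and*
$$L_A-L_{\mathcal P}\ge\frac{\Psi_{2m-1}(B)+2m}{120}.$$

**Proof:** Let $k=\max\{1,\lfloor m/4\rfloor\}$, so that $m\le7k$. For $j\le k$, put $d_j=1+\lfloor\frac12\log_2(k/j)\rfloor$. Then $\sum_j2^{d_j}\le m$: the sum is 2 when $m<4$, and otherwise it is at most $2\sum_{j\le k}\sqrt{k/j}\le4k$.

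Take a pruning with $k$ leaves. Starting at its $j$th leaf, choose a downward path $H_j$ of $2^{d_j}$ nodes. If we select one node from each $H_j$, the smallest pruning containing the selected nodes has all of them as leaves, and has at most $\sum_j2^{d_j}\le m$ leaves in total. In particular, the paths fit in $\mathcal T$.

The trials come in $k$ phases. Every instance in phase $j$ visits all of $H_j$. The phase consists of $d_j$ blocks, each of odd length
$$p_j=2\lfloor B_j/d_j\rfloor+1\ge\max\{1,B_j/d_j\}.$$
Label the nodes of $H_j$ with the distinct strings in $\{0,1\}^{d_j}$. Throughout block $i$, each of these nodes predicts the $i$th bit of its label. All other predictions are $1/2$. The outcomes are independent fair bits.

From $H_j$, select the node that predicts the majority outcome in every block. Its loss is at most $d_j(p_j-1)/2\le B_j$. The other leaves of the resulting pruning $\mathcal P$ are never visited, so $\mathcal P$ always meets the constraints of the theorem.

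The master's expected loss is $1/2$ per trial. Its expected regret in a block of length $p$ is therefore $\frac12\mathbb E|Z|$, where $Z$ is a sum of $p$ independent random signs. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{p/3}.$$
So some sequence of outcomes forces regret at least
$$R=\sum_{j\le k}\sqrt{d_j\max\{B_j,d_j\}/12}. \tag{11}$$

For $j\le k$ we have $3+\ln((2m-1)/j)\le3+\ln14+(2\ln2)d_j\le8d_j$. The terms of $\Psi_{2m-1}(B)$ are nonincreasing, and there are at most $7k$ of them. Hence
$$\Psi_{2m-1}(B)\le7\sum_{j\le k}\sqrt{8d_jB_j}\le69R.$$
Finally, $2m\le14k\le14\sqrt{12}\,R\le49R$. □

The gap between Theorem 1 and (1) reflects the behavior of the original algorithm, and not just its analysis. We need only the following properties of that algorithm [11]. When all mini-expert predictions are 0 or 1, it gives each pruning $\mathcal P$ the weight $2^{-|\mathcal P|}\beta^{L}$, where $L$ is the loss of $\mathcal P$ so far. It computes the weighted average $r$ of the prunings' predictions, and it predicts a value
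$$F_\beta(r)\ge1+\frac{\ln((1-r)\beta+r)}{2\ln(2/(1+\beta))}=\frac12+\frac{\ln(1+(2r-1)\delta)}{2\ln(1+\delta)},\qquad\delta=\frac{1-\beta}{1+\beta}. \tag{12}$$

**Proposition 1.** *For arbitrarily large $T$, there are a binary template tree, a pruning $\mathcal P$ and a sequence of $T$ trials with the following properties. The algorithm of Figure 1 has regret $O(\sqrt{T\ln\ln T})$ against $\mathcal P$. The algorithm of Helmbold and Schapire has regret $\Omega(T^{3/4})$ against $\mathcal P$, uniformly over $\beta\in(0,1)$.*

**Proof:** Let $K=2^h\ge2$. Take the complete binary tree of depth $h+1$, and let $\mathcal P$ cut it at depth $h$. Every outcome is 0, and every node of depth less than $h$ always predicts 1.

One leaf $u$ of $\mathcal P$ is visited $2K^2$ times. On these visits it predicts $0,1,0,1,\dots$, and its children predict the opposite. Each of the other $K-1$ leaves of $\mathcal P$ is visited $K$ times. It always predicts 0, and its children always predict 1. Thus $T=\Theta(K^2)$, and the whole loss of $\mathcal P$ is $L_u=K^2$. Theorem 1 bounds our regret by $27K\sqrt{2+\ln(1+h)}+1400K$, as claimed.

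Now consider the original algorithm on a trial that visits the node $v$ of depth $h$. The prunings that do not contain $v$ predict 1. The others come in pairs, of equal size, that differ only in whether $v$ is split. It follows that $r$ is at least the relative weight, within such a pair, of the member that predicts 1.

At $u$ this gives $r\ge1/2$ on odd visits and $r\ge1/(1+\beta)=(1+\delta)/2$ on even visits. By concavity, $\ln(1+\delta^2)\ge\delta\ln(1+\delta)$. So by (12) each pair of visits costs at least $1+\delta/2$, and the regret at $u$ is at least $K^2\delta/2$.

At any other leaf, after $i$ earlier visits,
$$2r-1\ge-\frac{1-\beta^i}{1+\beta^i}=-\tanh(i\operatorname{artanh}\delta)\ge-i\delta.$$
If $i\le1/(4\delta)$, then (12) and the inequality $(1-\delta/4)^2(1+\delta)\ge1$ show that the loss is at least $1/4$. Since $K-1\ge K/2$, the total regret is at least
$$\frac{K^2\delta}2+\frac K8\min\Big\{K,\frac1{4\delta}\Big\}\ge\min\Big\{\frac{K^2}8,\frac{K^{3/2}}4\Big\}\ge\frac{K^{3/2}}8.\qquad\square$$

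## 6. Several prediction rules at each node

Helmbold and Schapire also allow $n\ge2$ mini-experts at each node. A *labeled pruning* chooses one of them at each of its leaves, and we now write $L_u$ for the loss of the mini-expert chosen at $u$.

We reduce this case to Theorem 1 by running a copy of AdaHedge at each node, on the trials that visit it. De Rooij et al. [7, Theorem 8] show that for $n$ experts with losses in $[0,1]$, the best of which has total loss $L^*$, the weighted-average loss of AdaHedge is at most
$$L^*+2\sqrt{L^*\ln n}+\tfrac{16}3\ln n+2. \tag{13}$$
AdaHedge has no parameter and takes time $O(n)$ per trial. Its weighted-average prediction serves as $\mathrm{pred}^t(v)$ in Figure 1.

**Theorem 3.** *This algorithm takes time $O(n(1+|x^t|))$ on trial $t$. Its regret against every labeled pruning with $N$ visited nodes is*
$$O\Big(\sum_j\sqrt{L_{(j)}\ln(nN/j)}+N\ln n\Big).$$
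*Conversely, in the setting of Theorem 2 with $n$ mini-experts per node, every algorithm can be forced to have regret*
$$\Omega\Big(\sum_{j\le m}\sqrt{B_j\ln(nm/j)}+m\ln n\Big)$$
*against a labeled pruning that meets the constraints of that theorem. All implied constants are absolute.*

**Proof:** Let $L'_u$ be the loss of the copy of AdaHedge at leaf $u$. By (13),
$$\sum_u(L'_u-L_u)\le2\sum_u\sqrt{L_u\ln n}+O(N\ln n).$$
Also by (13), $L'_u\le2L_u+10\ln n$. The same inequality holds between the sorted lists, so (3) gives
$$\Psi_N\big((L'_u)_u\big)\le\sqrt2\,\Psi_N\big((L_u)_u\big)+2N\sqrt{10\ln n}.$$
Applying Theorem 1 to the losses $L'_u$ proves the upper bound.

For the lower bound, keep the paths $H_j$ from the proof of Theorem 2. The path $H_j$ now carries at least $2^{D_j}$ mini-experts, where $D_j=d_j+\lfloor\log_2n\rfloor$. We can therefore use $D_j$ blocks of length $2\lfloor B_j/D_j\rfloor+1$ in phase $j$, and (11) holds with $D_j$ in place of $d_j$. For $j\le k$, both $\ln(nm/j)$ and $\ln n$ are $O(D_j)$. As before, the first $k$ terms of the sum over $j\le m$ make up at least one seventh of it, and $m\le7k$. □

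## 7. Other losses and remaining questions

Theorem 1 extends to predictions in any convex set, with any convex loss taking values in $[0,1]$. In Figure 1, define $a^t=\sum_i\omega_i\ell_{v_i}^t/\sum_i\omega_i$. Then (7) still holds, the proof is unchanged, and the true loss of the master is at most $a^t$ by Jensen's inequality. If the loss is not convex, the master can follow node $v_i$ with probability proportional to $\omega_i$, and $a^t$ is then its expected loss on the trial.

Three questions remain. First, we have not optimized the constants, and the upper and lower bounds differ by a large constant factor. Second, the mini-experts in Theorem 2 change their predictions from trial to trial, as the model of [11] permits. A smaller logarithmic factor may be possible when every node predicts a fixed value. Third, the algorithms of [12] and [15] also have guarantees in terms of excess losses, which give faster rates on favorable stochastic data. Theorem 1 does not imply those guarantees, and we do not know whether it remains true with such quantities in place of the leaf losses.
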